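\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=0pt,topsep=2pt}
\setlist[itemize]{itemsep=0pt,topsep=2pt}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\sad}{\mathcal{S}}
\newcommand{\MM}{\mathfrak{m}}
\newcommand{\CC}{\mathfrak{c}}
\newcommand{\LL}{\mathfrak{l}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\vx}{\mathsf{x}}
\newcommand{\vp}{\mathsf{p}}
\newcommand{\vu}{\mathsf{u}}
\newcommand{\vw}{\mathsf{w}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vg}{\mathsf{g}}
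\newcommand{\vf}{\mathsf{f}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\psum}{\mathbin{\square}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily A Short Convergence Proof for\\
Asynchronous Splitting in Saddle Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract.}
B\`ui and Combettes proved that an asynchronous block-iterative
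algorithm converges weakly to a Kuhn--Tucker point of a general system
of monotone inclusions. We give a short elementary proof of their
theorem, for the same algorithm and under the same hypotheses. All the
variables, multipliers included, obey a single update rule, and this
rule implies that the residual at any iteration is at most a constant
times the length of the last few steps. That inequality replaces the
boundedness and perturbation analysis of the original proof. It also
shows that the residuals are square summable, and it applies unchanged
to the strongly convergent variant of the algorithm.

\medskip
\noindent{\bfseries MSC.} 47H05, 47J25, 49M27, 65K05.

\section{Introduction}
\label{sec:1}

Projective splitting, which goes back to Eckstein and Svaiter
\cite{ES09}, solves a monotone inclusion by evaluating each operator
separately, assembling the results into a half-space that contains the
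solutions, and projecting onto that half-space. Combettes and Eckstein
\cite{CE18} showed that the evaluations may be out of date and that
only some of them need to be renewed at each iteration. Johnstone and
Eckstein \cite{JE22} added forward steps for Lipschitzian operators.
B\`ui and Combettes \cite{BC22} then devised such a method for the
following model, which contains those of \cite{CE18,ES09,JE22}.

\begin{problem}
\label{prob:1}
Let $I$ and $K$ be nonempty finite sets, let $(\HH_i)_{i\in I}$ and
$(\GG_k)_{k\in K}$ be real Hilbert spaces, and put
$\bs\HH=\bigoplus_{i\in I}\HH_i$ and $\bs\GG=\bigoplus_{k\in K}\GG_k$.
The data, indexed by $i\in I$ and $k\in K$, are:
\begin{enumerate}[label={\rm[\alph*]}]
\item maximally monotone operators $A_i$ on $\HH_i$ and
$B_k^\MM$, $D_k^\MM$ on $\GG_k$;
\item cocoercive operators $C_i\colon\HH_i\to\HH_i$ and
$B_k^\CC,D_k^\CC\colon\GG_k\to\GG_k$, with respective constants
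$\alpha_i^\CC,\beta_k^\CC,\delta_k^\CC>0$, the smallest of which over
all $i$ and $k$ is denoted by $\alpha$;
\item monotone Lipschitzian operators $Q_i\colon\HH_i\to\HH_i$ and
$B_k^\LL,D_k^\LL\colon\GG_k\to\GG_k$, with respective constants
$\alpha_i^\LL,\beta_k^\LL,\delta_k^\LL\geq0$;
\item a monotone $\chi$-Lipschitzian operator
$\bs R\colon\bs\HH\to\bs\HH\colon\bs x\mapsto(R_i\bs x)_{i\in I}$,
where $\chi\geq0$;
\item bounded linear operators $L_{ki}\colon\HH_i\to\GG_k$ and vectors
$s_i^*\in\HH_i$ and $r_k\in\GG_k$.
\end{enumerate}
Write $B_k=B_k^\MM+B_k^\CC+B_k^\LL$, $D_k=D_k^\MM+D_k^\CC+D_k^\LL$, and
$L_k\bs x=\sum_{i\in I}L_{ki}x_i$. The primal problem is to find
$\bs x\in\bs\HH$ such that
\begin{equation}
\label{e:primal}
(\forall i\in I)\quad
s_i^*\in A_ix_i+C_ix_i+Q_ix_i+R_i\bs x
+\sum_{k\in K}L_{ki}^*\big((B_k\psum D_k)(L_k\bs x-r_k)\big).
\end{equation}
The dual problem is to find $\bs v^*\in\bs\GG$ such that, for some
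$\bs x\in\bs\HH$,
\begin{equation}
\label{e:kt}
\begin{cases}
(\forall i\in I)&s_i^*-\sum_{k\in K}L_{ki}^*v_k^*\in
A_ix_i+C_ix_i+Q_ix_i+R_i\bs x\\
(\forall k\in K)&v_k^*\in(B_k\psum D_k)(L_k\bs x-r_k).
\end{cases}
\end{equation}
A pair $(\bs x,\bs v^*)$ satisfying \eqref{e:kt} is a
\emph{Kuhn--Tucker point}. Its components solve the primal and the dual
problem, respectively.
\end{problem}

The main result of \cite{BC22}, Theorem~3.5 in the arXiv numbering
that we use throughout, says that Algorithm~\ref{algo:1} below converges
weakly to a Kuhn--Tucker point whenever the dual problem has a solution.
We know of two approaches to results of this kind.
\begin{itemize}
\item
The proof in \cite{BC22} shows that a saddle operator is maximally
monotone, bounds nine auxiliary sequences in turn, and deduces that a
separation gap $\Delta_n$ satisfies $\varlimsup\Delta_n\leq0$. It then
compares $\Delta_n$, through a chain of vanishing perturbations, with
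an expression free of delays. It takes some fifty displayed formulas,
on top of three propositions and four lemmas. The same template is
developed in \cite[Section~4.4]{Co24} and \cite{CM25}, and it is used
for a smaller model in \cite{Ma26}.
\item
In \cite{Bu22,BC21}, related algorithms are shown to be warped
proximal iterations. One constructs strongly monotone kernels, uses
their surjectivity to absorb the delays into a fictitious evaluation
point, and invokes \cite[Theorem~4.2]{BC20}. The half-spaces in those
papers have no cocoercive correction term, so Algorithm~\ref{algo:1} is
not covered.
\end{itemize}
The proof given here rests on three observations.
\begin{enumerate}[label={\rm(\arabic*)}]
\item
The four kinds of variables in the algorithm follow one rule,
\eqref{e:rule}. Once this is checked, they need not be distinguished
in any estimate.
\item
The residual at iteration $n$ is at most a constant times the length
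of the last few steps (Proposition~\ref{p:2}\ref{p:2ii}). This concerns
a single iteration, and it requires neither a limit nor an a priori
bound.
\item
One monotonicity inequality (Proposition~\ref{p:2}\ref{p:2i}) shows
both that the half-spaces contain the solutions and that the weak
cluster points are solutions.
\end{enumerate}
As a result, we need no preliminary bounds on auxiliary sequences, no
estimate on the dependence of a resolvent on its parameter, no kernels,
and no theorem on sums of maximally monotone operators. The proof of
the main theorem uses two outside facts: bounded sequences in a Hilbert
space have weak cluster points, and resolvents of maximally monotone
operators are single-valued and everywhere defined \cite{Mi62}. The
second is already needed to state the algorithm.

Several ingredients are borrowed. The saddle operator, the algorithms,
and the half-spaces are those of \cite{BC22}. The vector of delayed
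coordinates appears in \cite{BC22,Bu22}, and the error vector $\vf$
below has a counterpart in \cite{Bu22}. The grouping into set-valued,
cocoercive, and Lipschitzian parts is that of \cite{BD18}.
Proposition~\ref{p:2}\ref{p:2i} is the enlargement property of
cocoercive operators used by Svaiter \cite{Sv14}; at a zero, it reduces
to \cite[Proposition~2.5]{BC22}. Proposition~\ref{p:1}\ref{p:1iii} is
Minty's argument applied to a step of Tseng's method \cite{Ts00}, and
the uniqueness of the cluster point is Opial's argument \cite{Op67}.
The closest precedents for observation (2) are the estimates on the
depth of a cut in the synchronous methods of \cite{SS99,Gi21} and the
normalized inequality in the proof of \cite[Theorem~4.2]{BC20}.
Measuring delays by sums of recent steps is standard for asynchronous
gradient methods \cite{BT89,Ts91}. Our contribution is the residual
bound for the asynchronous algorithm, which we have not seen elsewhere,
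and the short proof built on it.

Section~\ref{sec:2} describes the saddle operator.
Section~\ref{sec:3} proves the main theorem and then its strongly
convergent variant. Section~\ref{sec:4} derives a rate.
Appendix~\ref{sec:A} recalls a projection formula needed only for the
variant.

\medskip
\noindent{\bfseries Notation.}
We follow \cite{BC17}. Scalar products are written
$\scal{\cdot}{\cdot}$, and $\weakly$ and $\to$ stand for weak and
strong convergence. A set-valued operator $A$ has graph $\gra A$, set
of zeros $\zer A$, and resolvent $J_A=(\Id+A)^{-1}$. Thus, for $A$
maximally monotone and $h>0$, $p=J_{hA}x$ means that
$h^{-1}(x-p)\in Ap$. The parallel sum is
$B\psum D=(B^{-1}+D^{-1})^{-1}$. An operator $C$ is cocoercive with
constant $\alpha$ if $\scal{x-y}{Cx-Cy}\geq\alpha\|Cx-Cy\|^2$ for all
$x$ and $y$; it is then $(1/\alpha)$-Lipschitzian. Bold letters denote
families, as in $\bs x_n=(x_{i,n})_{i\in I}$.

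\section{The saddle form of Problem~\ref{prob:1}}
\label{sec:2}

We write the saddle operator of \cite{BC22} so that all its coordinates
have the same form.

\begin{definition}
\label{d:1}
Set $\sX=\bs\HH\oplus\bs\GG\oplus\bs\GG\oplus\bs\GG$ and
$N=\card I+3\card K$. View
$\vx=(\bs x,\bs y,\bs z,\bs v^*)\in\sX$ as a list of $N$ blocks
$(\vx_j)_{1\leq j\leq N}$, and attach to each block three operators and
two numbers as follows:
\begin{equation}
\label{e:table}
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c|c|c}
\vx_j&\sA_j\vx_j&\sC_j\vx_j&\sQ_j\vx&\kappa_j&\zeta_j\\ \hline
x_i&A_ix_i-s_i^*&C_ix_i&Q_ix_i+R_i\bs x+\sum_{k\in K}L_{ki}^*v_k^*
&\alpha_i^\LL+\chi&1/(4\alpha)\\
y_k&B_k^\MM y_k&B_k^\CC y_k&B_k^\LL y_k-v_k^*&\beta_k^\LL&1/(4\alpha)\\
z_k&D_k^\MM z_k&D_k^\CC z_k&D_k^\LL z_k-v_k^*&\delta_k^\LL&1/(4\alpha)\\
v_k^*&\{0\}&0&r_k+y_k+z_k-L_k\bs x&0&0
\end{array}
\end{equation}
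Let $\sA$, $\sC$, and $\sQ$ be the operators on $\sX$ with these
components. Each $\sA_j$ is maximally monotone, and $\sC$ and $\sQ$ are
Lipschitzian; let $\kappa$ be a Lipschitz constant of $\sQ$. The
\emph{saddle operator} is $\sad=\sA+\sC+\sQ$.
\end{definition}

\begin{proposition}
\label{p:1}
Let $\vx$, $\vu$, $\vp$, and $\vw$ be in $\sX$. Then:
\begin{enumerate}
\item\label{p:1i}
$0\leq\scal{\vu-\vp}{\sQ\vu-\sQ\vp}\leq
\sum_j\kappa_j\|\vu_j-\vp_j\|^2$.
\item\label{p:1ii}
$\scal{\vw-\vp}{\sC\vu-\sC\vw}\leq\sum_j\zeta_j\|\vu_j-\vp_j\|^2$.
\item\label{p:1iii}
If $\scal{\mathsf{y}-\vx}{\mathsf{y}^*}\geq0$ for every
$(\mathsf{y},\mathsf{y}^*)\in\gra\sad$, then $\vx\in\zer\sad$.
\item\label{p:1iv}
A pair $(\bs x,\bs v^*)$ is a Kuhn--Tucker point if and only if
$(\bs x,\bs y,\bs z,\bs v^*)\in\zer\sad$ for some $\bs y$ and $\bs z$
in $\bs\GG$.
\end{enumerate}
\end{proposition}

\begin{proof}
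\ref{p:1i}: Put $\bs L\bs x=(L_k\bs x)_{k\in K}$. The constants $r_k$
and the skew linear operator
$(\bs x,\bs y,\bs z,\bs v^*)\mapsto
(\bs L^*\bs v^*,-\bs v^*,-\bs v^*,\bs y+\bs z-\bs L\bs x)$
contribute nothing to the scalar product. Each of the remaining
operators $Q_i$, $\bs R$, $B_k^\LL$, $D_k^\LL$ contributes at least $0$
and at most its Lipschitz constant times the squared norm of the
increment of its argument.

\ref{p:1ii}: The blocks $v_k^*$ contribute $0$ to both sides. For any
other block, put $g=\sC_j\vu_j-\sC_j\vw_j$. Then
\[
\scal{\vw_j-\vp_j}{g}=\scal{\vu_j-\vp_j}{g}-\scal{\vu_j-\vw_j}{g}
\leq\|\vu_j-\vp_j\|\,\|g\|-\alpha\|g\|^2
\leq\frac{\|\vu_j-\vp_j\|^2}{4\alpha}.
\]

\ref{p:1iii}: Put $\sF=\sC+\sQ$ and take $h>0$ such that $h\sF$ is
$(1/2)$-Lipschitzian. Set $\mathsf{y}=J_{h\sA}(\vx-h\sF\vx)$, computed
block by block. Then
$\mathsf{y}^*=h^{-1}(\vx-\mathsf{y})-\sF\vx+\sF\mathsf{y}$ lies in
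$\sad\mathsf{y}$, so
$0\leq h\scal{\mathsf{y}-\vx}{\mathsf{y}^*}\leq-\|\mathsf{y}-\vx\|^2/2$.
Hence $\mathsf{y}=\vx$ and $\mathsf{y}^*=0$.

\ref{p:1iv}: The first row of \eqref{e:table} gives the first line of
\eqref{e:kt}. The other rows require that $y_k\in B_k^{-1}v_k^*$,
$z_k\in D_k^{-1}v_k^*$, and $y_k+z_k=L_k\bs x-r_k$. The existence of
such $y_k$ and $z_k$ is the second line of \eqref{e:kt}.
\end{proof}

\section{Asynchronous block-iterative methods}
\label{sec:3}

The hypotheses are those of \cite[Assumptions~3.1--3.3]{BC22}. They
concern the step sizes, the choice of the blocks, and the delays, and
they are in force from now on.

\begin{assumption}
\label{a:1}
The numbers $\sigma>1/(4\alpha)$ and $\varepsilon\in\left]0,1\right[$
satisfy $1/\varepsilon>\sigma+\max_j\kappa_j$ and, for all $i\in I$,
$k\in K$, and $n\in\NN$,
\[
\varepsilon\leq\gamma_{i,n}\leq\frac1{\alpha_i^\LL+\chi+\sigma},\quad
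\varepsilon\leq\mu_{k,n}\leq\frac1{\beta_k^\LL+\sigma},\quad
\varepsilon\leq\nu_{k,n}\leq\frac1{\delta_k^\LL+\sigma},\quad
\varepsilon\leq\sigma_{k,n}\leq\frac1\varepsilon.
\]
\end{assumption}

\begin{assumption}
\label{a:2}
$P\in\NN$, and the nonempty sets $I_n\subset I$ and $K_n\subset K$
satisfy $I_0=I$, $K_0=K$, and, for all $n\in\NN$,
$I_n\cup\cdots\cup I_{n+P}=I$ and $K_n\cup\cdots\cup K_{n+P}=K$.
\end{assumption}

\begin{assumption}
\label{a:3}
$T\in\NN$ and, for all $i\in I$, $k\in K$, and $n\in\NN$, the numbers
$\pi_i(n)$ and $\omega_k(n)$ belong to $\NN\cap[n-T,n]$.
\end{assumption}

Here is \cite[Algorithm~3.4]{BC22}, with its last step written in
$\sX$.

\begin{algorithm}
\label{algo:1}
Take $\vx_0\in\sX$ and $(\lambda_n)_{n\in\NN}$ in
$[\varepsilon,2-\varepsilon]$, and write
$\vx_n=(\bs x_n,\bs y_n,\bs z_n,\bs v_n^*)$. At iteration
$n=0,1,\ldots$, first compute
\begin{equation}
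\label{e:algo}
\begin{array}{l}
\text{for every $i\in I_n$, with $m=\pi_i(n)$}\\
\left\lfloor\begin{array}{l}
l_{i,n}^*=Q_ix_{i,m}+R_i\bs x_m+\sum_{k\in K}L_{ki}^*v_{k,m}^*;\\
a_{i,n}=J_{\gamma_{i,m}A_i}\big(x_{i,m}
+\gamma_{i,m}(s_i^*-l_{i,n}^*-C_ix_{i,m})\big);\\
a_{i,n}^*=\gamma_{i,m}^{-1}(x_{i,m}-a_{i,n})-l_{i,n}^*+Q_ia_{i,n};\\
\xi_{i,n}=\|a_{i,n}-x_{i,m}\|^2;
\end{array}\right.\\
\text{for every $k\in K_n$, with $m=\omega_k(n)$}\\
\left\lfloor\begin{array}{l}
u_{k,n}^*=v_{k,m}^*-B_k^\LL y_{k,m};\quad
w_{k,n}^*=v_{k,m}^*-D_k^\LL z_{k,m};\\
b_{k,n}=J_{\mu_{k,m}B_k^\MM}\big(y_{k,m}
+\mu_{k,m}(u_{k,n}^*-B_k^\CC y_{k,m})\big);\\
d_{k,n}=J_{\nu_{k,m}D_k^\MM}\big(z_{k,m}
+\nu_{k,m}(w_{k,n}^*-D_k^\CC z_{k,m})\big);\\
e_{k,n}^*=\sigma_{k,m}(L_k\bs x_m-y_{k,m}-z_{k,m}-r_k)+v_{k,m}^*;\\
q_{k,n}^*=\mu_{k,m}^{-1}(y_{k,m}-b_{k,n})+u_{k,n}^*
+B_k^\LL b_{k,n}-e_{k,n}^*;\\
t_{k,n}^*=\nu_{k,m}^{-1}(z_{k,m}-d_{k,n})+w_{k,n}^*
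+D_k^\LL d_{k,n}-e_{k,n}^*;\\
\eta_{k,n}=\|b_{k,n}-y_{k,m}\|^2+\|d_{k,n}-z_{k,m}\|^2;
\end{array}\right.\\
\text{for every $i\in I\smallsetminus I_n$, copy
$a_i,a_i^*,\xi_i$ from iteration $n-1$;}\\
\text{for every $k\in K\smallsetminus K_n$, copy
$b_k,d_k,e_k^*,q_k^*,t_k^*,\eta_k$ from iteration $n-1$;}\\
\text{for every $i\in I$,}\quad
p_{i,n}^*=a_{i,n}^*+R_i\bs a_n+\sum_{k\in K}L_{ki}^*e_{k,n}^*;\\
\text{for every $k\in K$,}\quad
e_{k,n}=r_k+b_{k,n}+d_{k,n}-L_k\bs a_n;\\[1mm]
\vp_n=(\bs a_n,\bs b_n,\bs d_n,\bs e_n^*);\quad
\vt_n^*=(\bs p_n^*,\bs q_n^*,\bs t_n^*,\bs e_n);\\
\phi_n=(4\alpha)^{-1}\big(\sum_{i\in I}\xi_{i,n}
+\sum_{k\in K}\eta_{k,n}\big);\quad
\Delta_n=\scal{\vx_n-\vp_n}{\vt_n^*}-\phi_n,
\end{array}
\end{equation}
and then set
\begin{equation}
\label{e:update}
\vx_{n+1}=\vx_n-\theta_n\vt_n^*,\quad\text{where}\quad
\theta_n=\begin{cases}
\lambda_n\Delta_n/\|\vt_n^*\|^2,&\text{if }\Delta_n>0;\\
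0,&\text{otherwise.}
\end{cases}
\end{equation}
\end{algorithm}

The analysis comes down to two inequalities. They depend on
\eqref{e:algo} only, and not on the update \eqref{e:update}. The second
involves the length of the last steps,
\begin{equation}
\label{e:length}
\Lambda_n=\sum_{m\in W_n}\|\vx_{m+1}-\vx_m\|,\quad\text{where}\quad
W_n=\NN\cap[n-P-T,n].
\end{equation}

\begin{proposition}
\label{p:2}
Let $n\in\NN$, let $\vx_0,\ldots,\vx_{n+1}$ be any points of $\sX$,
and carry out \eqref{e:algo} at iterations $0,\ldots,n$. Then:
\begin{enumerate}
\item\label{p:2i}
$\scal{\vw-\vp_n}{\vt_n^*-\vw^*}\leq\phi_n$ for every
$(\vw,\vw^*)\in\gra\sad$.
\item\label{p:2ii}
If $\varepsilon\Delta_n\leq\|\vx_{n+1}-\vx_n\|\,\|\vt_n^*\|$, then
\[
\|\vx_n-\vp_n\|^2+\|\vt_n^*\|^2+\phi_n\leq c\Lambda_n^2,
\]
where $c$ depends only on $\varepsilon$, $\sigma$, $\alpha$, $\kappa$,
and $N$.
\end{enumerate}
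\end{proposition}

\begin{proof}
Fix a block $j$. It carries an index $i\in I$ or $k\in K$. Let
$n'\leq n$ be the last iteration at which that index was selected, and
let $m_j$ be $\pi_i(n')$ or $\omega_k(n')$ accordingly. By
Assumptions~\ref{a:2} and~\ref{a:3}, $n'$ exists and $m_j\in W_n$. Let
$\vu_j$ be the $j$th block of $\vx_{m_j}$, and let $h_j$ be
$\gamma_{i,m_j}$, $\mu_{k,m_j}$, $\nu_{k,m_j}$, or $\sigma_{k,m_j}$,
according to the row of \eqref{e:table}. We claim that
\begin{equation}
\label{e:rule}
\begin{cases}
\vp_{j,n}=J_{h_j\sA_j}\big(\vu_j-h_j(\sQ_j\vx_{m_j}+\sC_j\vu_j)\big)\\
\vt_{j,n}^*=h_j^{-1}(\vu_j-\vp_{j,n})-\sQ_j\vx_{m_j}+\sQ_j\vp_n.
\end{cases}
\end{equation}
Indeed, the copied quantities have the same values at $n$ as at $n'$,
so \eqref{e:rule} is \eqref{e:algo} after the following substitutions.
\begin{itemize}
\item Block $x_i$: $\sQ_j\vx_{m_j}=l_{i,n'}^*$,
$\sQ_j\vp_n=Q_ia_{i,n'}+R_i\bs a_n+\sum_kL_{ki}^*e_{k,n}^*$, and
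$J_{h_j\sA_j}=J_{h_jA_i}(\,\cdot+h_js_i^*)$.
\item Block $y_k$: $\sQ_j\vx_{m_j}=-u_{k,n'}^*$ and
$\sQ_j\vp_n=B_k^\LL b_{k,n'}-e_{k,n'}^*$.
\item Block $z_k$: $\sQ_j\vx_{m_j}=-w_{k,n'}^*$ and
$\sQ_j\vp_n=D_k^\LL d_{k,n'}-e_{k,n'}^*$.
\item Block $v_k^*$: $J_{h_j\sA_j}=\Id$, so the first line defines
$e_{k,n'}^*$ and the second reduces to $e_{k,n}=\sQ_j\vp_n$.
\end{itemize}
Put $\vu=(\vu_j)_j$ and $\vg=\vu-\vp_n$. By \eqref{e:algo},
$\phi_n=\sum_j\zeta_j\|\vg_j\|^2$.

\ref{p:2i}: By \eqref{e:rule},
\begin{equation}
\label{e:graph}
\vt_n^*-\sC\vu\in(\sA+\sQ)\vp_n.
\end{equation}
Moreover, $\vw^*-\sC\vw\in(\sA+\sQ)\vw$, and $\sA+\sQ$ is monotone by
Proposition~\ref{p:1}\ref{p:1i}. Hence
$\scal{\vw-\vp_n}{\vt_n^*-\vw^*}\leq\scal{\vw-\vp_n}{\sC\vu-\sC\vw}$,
which is at most $\phi_n$ by Proposition~\ref{p:1}\ref{p:1ii}.

\ref{p:2ii}: The points $(\vx_m)_{m\in W_n}$ are within $\Lambda_n$ of
one another, so each is within $\sqrt N\Lambda_n$ of $\vu$. The vector
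$\vf=(\sQ_j\vu-\sQ_j\vx_{m_j})_j$ therefore satisfies
$\|\vf\|\leq N\kappa\Lambda_n$. The second line of \eqref{e:rule} reads
$\vt_n^*-\vf=(h_j^{-1}\vg_j)_j-(\sQ\vu-\sQ\vp_n)$. Since
$h_j\geq\varepsilon$, taking norms in this identity gives
\begin{equation}
\label{e:upper}
\|\vt_n^*\|\leq(\varepsilon^{-1}+\kappa)\|\vg\|+N\kappa\Lambda_n.
\end{equation}
Now take its scalar product with $\vg$. By Assumption~\ref{a:1},
$h_j^{-1}-\kappa_j-\zeta_j\geq\varepsilon_0$ for every $j$, where
$\varepsilon_0=\min\{\varepsilon,\sigma-1/(4\alpha)\}>0$. Thus
Proposition~\ref{p:1}\ref{p:1i} yields
\begin{equation}
\label{e:lower}
\begin{aligned}
\varepsilon_0\|\vg\|^2&\leq\scal{\vg}{\vt_n^*-\vf}-\phi_n\\
&=\Delta_n+\scal{\vu-\vx_n}{\vt_n^*}-\scal{\vg}{\vf}\\
&\leq\big(\varepsilon^{-1}+\sqrt N\big)\Lambda_n\|\vt_n^*\|
+N\kappa\Lambda_n\|\vg\|.
\end{aligned}
\end{equation}
Inserting \eqref{e:upper} in \eqref{e:lower}, we get
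$\|\vg\|^2\leq c_0\Lambda_n(\|\vg\|+\Lambda_n)$, where $c_0$ depends
only on $\varepsilon$, $\varepsilon_0$, $\kappa$, and $N$. If
$\|\vg\|>\Lambda_n$, this forces $\|\vg\|\leq2c_0\Lambda_n$. In all
cases, then, $\|\vg\|\leq\max\{1,2c_0\}\Lambda_n$. The claim follows
from \eqref{e:upper}, $\|\vx_n-\vp_n\|\leq\sqrt N\Lambda_n+\|\vg\|$, and
$\phi_n\leq\|\vg\|^2/(4\alpha)$.
\end{proof}

We can now prove \cite[Theorem~3.5]{BC22}. Item~\ref{t:1iii} is
stronger than the original, which asserts only convergence to $0$.

\begin{theorem}
\label{t:1}
Suppose that the dual problem has a solution. Then
Algorithm~\ref{algo:1} is well defined and has the following
properties.
\begin{enumerate}
\item\label{t:1i}
For every $i\in I$, $\sum_n\|x_{i,n+1}-x_{i,n}\|^2<+\infty$.
\item\label{t:1ii}
For every $k\in K$, $\sum_n\big(\|y_{k,n+1}-y_{k,n}\|^2
+\|z_{k,n+1}-z_{k,n}\|^2+\|v_{k,n+1}^*-v_{k,n}^*\|^2\big)<+\infty$.
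\item\label{t:1iii}
For every $i\in I$ and $k\in K$, the norms of $x_{i,n}-a_{i,n}$,
$y_{k,n}-b_{k,n}$, $z_{k,n}-d_{k,n}$, and $v_{k,n}^*-e_{k,n}^*$ are
square summable. In particular, they tend to $0$.
\item\label{t:1iv}
There is a Kuhn--Tucker point
$(\overline{\bs x},\overline{\bs v}^*)$ such that
$\bs x_n\weakly\overline{\bs x}$, $\bs a_n\weakly\overline{\bs x}$, and
$\bs v_n^*\weakly\overline{\bs v}^*$. In particular,
$\overline{\bs x}$ solves the primal problem and $\overline{\bs v}^*$
solves the dual problem.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{p:1}\ref{p:1iv}, $\zer\sad\neq\varnothing$. Let
$\widehat\vx\in\zer\sad$. Proposition~\ref{p:2}\ref{p:2i}, applied to
$(\widehat\vx,0)$, gives
$\Delta_n\leq\scal{\vx_n-\widehat\vx}{\vt_n^*}$. Hence $\vt_n^*\neq0$
whenever $\Delta_n>0$, and \eqref{e:update} makes sense.

\ref{t:1i}\&\ref{t:1ii}: Since
$\|\vx_{n+1}-\vx_n\|^2=\lambda_n\theta_n\Delta_n$ and
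$2/\lambda_n-1\geq\varepsilon/2$,
\begin{equation}
\label{e:fejer}
\begin{aligned}
\|\vx_{n+1}-\widehat\vx\|^2
&\leq\|\vx_n-\widehat\vx\|^2-2\theta_n\Delta_n+\|\vx_{n+1}-\vx_n\|^2\\
&\leq\|\vx_n-\widehat\vx\|^2-(\varepsilon/2)\|\vx_{n+1}-\vx_n\|^2.
\end{aligned}
\end{equation}
So $(\|\vx_n-\widehat\vx\|)_{n\in\NN}$ converges and
$\sum_n\|\vx_{n+1}-\vx_n\|^2\leq(2/\varepsilon)\|\vx_0-\widehat\vx\|^2$.

\ref{t:1iii}: We have $\|\vx_{n+1}-\vx_n\|\,\|\vt_n^*\|
=\lambda_n\max\{\Delta_n,0\}\geq\varepsilon\Delta_n$. Hence
Proposition~\ref{p:2}\ref{p:2ii} applies and, by the Cauchy--Schwarz
inequality in \eqref{e:length},
\begin{equation}
\label{e:sum}
\sum_{n\in\NN}\big(\|\vx_n-\vp_n\|^2+\|\vt_n^*\|^2+\phi_n\big)
\leq c(P+T+1)^2\sum_{n\in\NN}\|\vx_{n+1}-\vx_n\|^2<+\infty.
\end{equation}

\ref{t:1iv}: Let $\overline\vx$ be the weak limit of a subsequence of
the bounded sequence $(\vx_n)_{n\in\NN}$. By \eqref{e:sum},
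$\vp_n\weakly\overline\vx$ along that subsequence, while $\vt_n^*\to0$
and $\phi_n\to0$. Passing to the limit in
Proposition~\ref{p:2}\ref{p:2i}, we obtain
$\scal{\vw-\overline\vx}{\vw^*}\geq0$ for every
$(\vw,\vw^*)\in\gra\sad$. Thus $\overline\vx\in\zer\sad$ by
Proposition~\ref{p:1}\ref{p:1iii}. If $\overline\vx'$ is another such
limit, then $\|\vx_n-\overline\vx\|^2-\|\vx_n-\overline\vx'\|^2$
converges by \eqref{e:fejer}, and hence so does
$\scal{\vx_n}{\overline\vx-\overline\vx'}$. Comparing its limits along
the two subsequences gives $\|\overline\vx-\overline\vx'\|^2=0$.
Therefore $\vx_n\weakly\overline\vx$ and $\vp_n\weakly\overline\vx$,
and Proposition~\ref{p:1}\ref{p:1iv} completes the proof.
\end{proof}

The same two inequalities handle \cite[Algorithm~3.6]{BC22}, which we
also write in $\sX$, and they give \cite[Theorem~3.7]{BC22}. The
remaining steps are the usual ones for Haugazeau's method \cite{Ha68}.

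\begin{algorithm}
\label{algo:2}
Proceed as in Algorithm~\ref{algo:1}, with \eqref{e:update} replaced as
follows. If $\Delta_n\leq0$, set $\vx_{n+1}=\vx_n$. Otherwise, set
$\tau_n=\|\vt_n^*\|^2$, $\varsigma_n=\|\vx_0-\vx_n\|^2$,
$\chi_n=\scal{\vx_0-\vx_n}{\vt_n^*}$,
$\rho_n=\tau_n\varsigma_n-\chi_n^2$, and
\begin{equation}
\label{e:haug}
\vx_{n+1}=\begin{cases}
\vx_n-(\Delta_n/\tau_n)\vt_n^*,&\text{if }\rho_n=0;\\
\vx_0-\big((\Delta_n+\chi_n)/\tau_n\big)\vt_n^*,
&\text{if }\rho_n\neq0\text{ and }\chi_n\Delta_n\geq\rho_n;\\
\vx_n+(\Delta_n/\rho_n)\big(\chi_n(\vx_0-\vx_n)-\varsigma_n\vt_n^*\big),
&\text{if }\rho_n\neq0\text{ and }\chi_n\Delta_n<\rho_n.
\end{cases}
\end{equation}
\end{algorithm}

\begin{theorem}
\label{t:2}
Theorem~\ref{t:1} holds for Algorithm~\ref{algo:2}, with strong
convergence in item~\ref{t:1iv}.
\end{theorem}

\begin{proof}
Set $H_n=\{\vw\in\sX\mid\scal{\vw-\vp_n}{\vt_n^*}\leq\phi_n\}$ and
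$G_n=\{\vw\in\sX\mid\scal{\vw-\vx_n}{\vx_0-\vx_n}\leq0\}$. As before,
$\varnothing\neq\zer\sad\subset H_n$, and $\vt_n^*\neq0$ if
$\Delta_n>0$. Suppose that $\zer\sad\subset G_n$, which is true for
$n=0$. Then $\vx_{n+1}$ is the projection of $\vx_0$ onto
$H_n\cap G_n$. If $\Delta_n\leq0$, this is because $\vx_n$, the
projection of $\vx_0$ onto $G_n$, lies in $H_n$. If $\Delta_n>0$, it is
Lemma~\ref{l:A} with $(x,y,z)=(\vx_0,\vx_n,\vx_n-\theta\vt_n^*)$ and
$\theta=\Delta_n/\tau_n$, for which $H(x,y)=G_n$, $H(y,z)=H_n$, and
$(\pi,\mu,\nu,\rho)=(\theta\chi_n,\varsigma_n,\theta\Delta_n,
\theta^2\rho_n)$. The variational characterization of projections now
gives $\zer\sad\subset H_n\cap G_n\subset G_{n+1}$. By induction, these
facts hold for every $n$.

By definition of $G_n$,
\begin{equation}
\label{e:G}
(\forall\vw\in G_n)\quad
\|\vw-\vx_n\|^2\leq\|\vw-\vx_0\|^2-\|\vx_n-\vx_0\|^2.
\end{equation}
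Taking $\vw=\widehat\vx\in\zer\sad$ shows that
$\|\vx_n-\vx_0\|\leq\|\widehat\vx-\vx_0\|$. Taking $\vw=\vx_{n+1}$ then
shows that $\|\vx_n-\vx_0\|$ is nondecreasing and that
$\sum_n\|\vx_{n+1}-\vx_n\|^2\leq\|\widehat\vx-\vx_0\|^2$. Since
$\vx_{n+1}\in H_n$, we have
$\Delta_n\leq\scal{\vx_n-\vx_{n+1}}{\vt_n^*}$, so
Proposition~\ref{p:2}\ref{p:2ii} applies and \eqref{e:sum} holds. As in
the proof of Theorem~\ref{t:1}\ref{t:1iv}, a subsequence of
$(\vx_n)_{n\in\NN}$ converges weakly to some $\overline\vx\in\zer\sad$.
Then $\|\overline\vx-\vx_0\|\leq\lim\|\vx_n-\vx_0\|$, and \eqref{e:G}
with $\vw=\overline\vx$ gives $\vx_n\to\overline\vx$. By \eqref{e:sum},
$\vp_n\to\overline\vx$ as well.
\end{proof}

\section{Application to convergence rates}
\label{sec:4}

Since \eqref{e:sum} is quantitative, it bounds the number of iterations
needed to reach an approximate zero of the saddle operator.

\begin{corollary}
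\label{c:1}
Let $\widehat\vx\in\zer\sad$. For both algorithms and every $n\in\NN$,
\[
\min_{0\leq m\leq n}\dist(0,\sad\vp_m)\leq
\frac{c_1(P+T+1)\|\vx_0-\widehat\vx\|}{\sqrt{n+1}},
\]
where $c_1$ depends only on $\varepsilon$, $\sigma$, $\alpha$,
$\kappa$, and $N$.
\end{corollary}

\begin{proof}
In the notation of the proof of Proposition~\ref{p:2}, \eqref{e:graph}
gives $\vt_n^*+\sC\vp_n-\sC\vu\in\sad\vp_n$, and
$\|\sC\vp_n-\sC\vu\|^2\leq4\phi_n/\alpha$. Hence
$\dist^2(0,\sad\vp_n)\leq2\|\vt_n^*\|^2+8\phi_n/\alpha$. Sum over $n$
and use \eqref{e:sum} together with the bound
$\sum_n\|\vx_{n+1}-\vx_n\|^2\leq(2/\varepsilon)\|\vx_0-\widehat\vx\|^2$,
which holds for both algorithms.
\end{proof}

\appendix
\section{Appendix}
\label{sec:A}

\begin{lemma}[{Haugazeau \cite{Ha68}; see
\cite[Corollary~29.25]{BC17}}]
\label{l:A}
Let $x$, $y$, and $z$ be points of a real Hilbert space, and write
$H(x,y)=\{w\mid\scal{w-y}{x-y}\leq0\}$. Set $\pi=\scal{x-y}{y-z}$,
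$\mu=\|x-y\|^2$, $\nu=\|y-z\|^2$, and $\rho=\mu\nu-\pi^2$. If
$H(x,y)\cap H(y,z)$ is nonempty, the projection of $x$ onto it is
\[
\begin{cases}
z,&\text{if }\rho=0;\\
x+(1+\pi/\nu)(z-y),&\text{if }\rho>0\text{ and }\pi\nu\geq\rho;\\
y+(\nu/\rho)\big(\pi(x-y)+\mu(z-y)\big),
&\text{if }\rho>0\text{ and }\pi\nu<\rho.
\end{cases}
\]
\end{lemma}

\end{document}
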